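\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\e{\varepsilon}
\def\pf{\emph{Proof. }}
\def\qed{\hfill$\blacksquare$}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\claim}[2]{\par\medskip\textbf{Claim #1.} \textsl{#2}\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Characterizing the Largest Errors in the\\
Method of Alternating Projections in $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hilbert space, the errors in the method of alternating projections tend to zero, and by a theorem of Bauschke, Deutsch, and Hundal they can do so arbitrarily slowly. We find the exact counterpart for nearest point projections in real or complex $\ell_p$, where $1<p<\infty$ and $p\ne2$. Put $q=\max\{p,2\}$. A positive sequence $(\lambda_n)$ lies below the errors, for some pair of closed subspaces and some starting point, if and only if $\sum_n(\max_{i\le n}\lambda_i/n)^q<\infty$. The worst error after $n$ steps from the unit ball has order exactly $n^{1-1/q}$. Both facts follow from a two-sided result: every error sequence has $q$-summable increments, and every nonnegative sequence with $q$-summable increments is an error sequence up to $O(n^{1-1/q-\delta})$, where $\delta=\delta(p)>0$.
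\end{abstract}

\section{Introduction}\label{S:intro}

Background on alternating projections can be found in \cite[Chapter 9]{deu}. Let $X$ be a real or complex uniformly convex Banach space. For a closed subspace $M$, let $P_Mx$ be the point of $M$ nearest to $x$. The map $P_M$ need not be linear, but it is homogeneous and $\|P_Mx\|\le2\|x\|$.

Given closed subspaces $M_1,M_2$ and $M:=M_1\cap M_2$, the \textbf{errors} of the method of alternating projections started at $x$ are
\[
r_n(x):=\|(P_{M_2}P_{M_1})^nx-P_Mx\|,\qquad n\in\N:=\{1,2,\dots\}.
\]
Call a positive sequence $(\lambda_n)$ an \textbf{error minorant} for $X$ if $r_n(x)\ge\lambda_n$ for all $n$, for some choice of $M_1$, $M_2$, and $x$. For Hilbert space, two theorems identify these sequences.

\begin{thm}{\rm\textbf{(von Neumann \cite{vN})}} If $X$ is a Hilbert space, then $r_n(x)\to0$ for every $x$.
\end{thm}

\begin{thm}\label{BDH}{\rm\textbf{(Bauschke, Deutsch, and Hundal \cite{bdh})}} Suppose $X$ is a Hilbert space and $M_1+M_2$ is not closed. Whenever $(\lambda_n)\subset(0,1)$ decreases to zero, some $x$ satisfies $r_n(x)\ge\lambda_n$ for all $n$.
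\end{thm}

Thus the error minorants for $\ell_2$ are the positive null sequences. Theorem \ref{BDH} was preceded by an example of Franchetti and Light \cite{fl}. It was first stated by Bauschke, Borwein, and Lewis \cite{bbl} as one case of a trichotomy for affine subspaces. In another case of that trichotomy, which requires the sets to be disjoint, the iterates escape to infinity.

The paper \cite{bdh} widened the setting from real to complex Hilbert spaces, and one may ask what happens beyond them. Badea, Grivaux, and M\"uller \cite{bgm} and Badea and Seifert \cite{bs} obtained results on rates that allow more subspaces and more general spaces, but they concern \emph{linear} projections of norm one. For nearest point maps, Stiles \cite{st} showed that in dimension at least three, convergence to $P_Mx$ for all pairs and all $x$ forces $X$ to be a Hilbert space. Bargetz and Luggin \cite{bl} studied, in finite dimensions, the pairs and points for which this convergence does hold. The related iteration of $(I-P_{M_2})(I-P_{M_1})$ is treated under closedness or regularity assumptions in \cite{pi,bm}. These results do not determine how large the errors can be. We answer that question for $\ell_p$.

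From now on, $1<p<\infty$, $p\neq2$, and
\[
q:=\max\{p,2\},\qquad \gamma:=1-\frac1q,\qquad
V(\lambda):=\Big(|\lambda_1|^q+\sum_{n\ge1}|\lambda_{n+1}-\lambda_n|^q\Big)^{1/q}.
\]
H\"older's inequality gives $|\lambda_n|\le V(\lambda)n^\gamma$. Our main theorem says that, up to a smaller power of $n$, finiteness of $V$ is the only restriction on an error sequence.

\begin{thm}\label{main} Let $X$ be real or complex $\ell_p$, where $1<p<\infty$ and $p\ne2$. There are $C>0$ and $\delta\in(0,\gamma)$, depending only on $p$, with the following properties.
\begin{enumerate}
\item[{\rm(1)}] For all closed subspaces $M_1,M_2$ and all $x$, we have $V\big((r_n(x))_n\big)\le C\|x\|$.
\item[{\rm(2)}] For each nonnegative sequence $\lambda$ with $V(\lambda)\le1$, there are closed subspaces with $M_1\cap M_2=\{0\}$ and a point $x$ with $\|x\|\le C$ such that
\[
|r_n(x)-\lambda_n|\le Cn^{\gamma-\delta}\quad\text{for all }n.
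\]
\end{enumerate}
\end{thm}

The remainder has no effect on the description of the error minorants. Write $\Lambda_n:=\max_{i\le n}\lambda_i$.

\begin{cor}\label{minor} Let $1<p<\infty$, $p\ne2$. A positive sequence $(\lambda_n)$ is an error minorant for $\ell_p$ if and only if
\begin{equation}\label{series}
\sum_{n\ge1}\Big(\frac{\Lambda_n}{n}\Big)^q<\infty.
\end{equation}
In that case the subspaces can be chosen with $M_1\cap M_2=\{0\}$.
\end{cor}

For example, $n^\gamma/\log^a(n+1)$ is an error minorant exactly when $a>1/q$. Note that $\gamma\ge1/2$, however close $p$ is to $2$.

\begin{cor}\label{onepair} Let $1<p<\infty$, $p\ne2$. There is one pair of closed subspaces of $\ell_p$, with $M_1\cap M_2=\{0\}$, and there are $c,C>0$ such that
\[
cn^\gamma\le\sup_{\|x\|\le1}r_n(x)\le Cn^\gamma\quad\text{for all }n.
\]
The upper bound holds for every pair. If $p>2$, then for this one pair and every positive sequence satisfying \eqref{series}, some $x_\lambda$ has $r_n(x_\lambda)\ge\lambda_n$ for all $n$.
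\end{cor}

\noindent\textbf{Remark.} The first statement of Theorem \ref{main} is a standard consequence of uniform convexity, and the work lies in the second. Both are proved in Section \ref{S:proof}. In Section \ref{S:last} we deduce the corollaries and show that $\delta$ must be less than $|\frac12-\frac1p|$. We do not determine the best $\delta$, nor whether one pair serves all sequences \eqref{series} when $p<2$. The theorem and its corollaries hold equally in every infinite-dimensional $L_p(\mu)$, since that space contains $\ell_p$ isometrically and the proof of (1) is unchanged.

\section{Atoms and their kernels}\label{S:tools}

The spectral theorem, which drives the proof in \cite{bdh}, is not available here. We instead write down the iterates first, coordinate by coordinate, and then let them span $M_2$. Treating the trajectory as the unknown is familiar from performance estimation \cite{dt}. In $\ell_p$ it leads to a matrix equation to which the coordinates contribute additively.

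Throughout, $C$ denotes a positive constant that depends only on $p$ and may change from line to line. A \emph{profile} is a real function on $\Z$ whose support is a finite subset of $\N$. Write $Sf(j):=f(j-1)$, $\nabla f:=f-Sf$, and $(f\otimes g)(j,m):=f(j)g(m)$. Put $\varphi(t):=|t|^{p-1}\operatorname{sgn}t$ and
\[
Y(z,h):=\varphi(z+h)+\varphi(z-h),\qquad W(z,h):=\varphi(z+h)-\varphi(z-h).
\]
Then $Y$ is odd in $z$, $W(z,0)=0$, and $W(0,h)=2\varphi(h)$. We apply these functions to profiles pointwise.

\begin{defn} An \textbf{atom} is a pair $(z,h)$ of profiles. Its \textbf{kernel} is the matrix
\[
Y(z,h)\otimes z+W(z,h)\otimes\nabla h.
\]
A \textbf{system} is a finite or countable family $(z_\alpha,h_\alpha)_{\alpha\in\Gamma}$ of atoms such that
\[
\mathcal Z(j):=\sum_\alpha|z_\alpha(j)|^p\quad\text{and}\quad \mathcal H(j):=\sum_\alpha|h_\alpha(j)|^p
\]
are finite for each $j$. Its kernel is the sum of the kernels of its atoms.
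\end{defn}

The last sum converges absolutely in each entry, by H\"older's inequality. To \emph{weight} a system by $t\ge0$ is to multiply its atoms by $t^{1/p}$. This multiplies the kernel, $\mathcal Z$, and $\mathcal H$ by $t$. All three are additive under disjoint unions of systems.

Given an infinite system, let $X:=\ell_p(\Gamma)\oplus_p\ell_p(\Gamma)$, which is isometric to $\ell_p$. Define
\[
e_j:=\Big(\sum_{i\le j}z_\alpha(i)\Big)_{\alpha},\quad g_j:=(h_\alpha(j))_\alpha,\quad
a_j:=(e_j,e_j),\quad b_j:=(e_j+g_j,\,e_j-g_j),
\]
\begin{equation}\label{spaces}
M_1:=\{(u,u)\mid u\in\ell_p(\Gamma)\},\qquad M_2:=\overline{\operatorname{span}}\{b_m\mid m\in\N\}.
\end{equation}

\begin{lem}\label{orbit} If the kernel $K$ of the system vanishes in all rows $j\ge j_0$, then $(P_{M_2}P_{M_1})^na_{j_0}=b_{j_0+n}$ for all $n\in\N$.
\end{lem}

\pf The map $P_{M_1}$ replaces both components by their average, so $P_{M_1}b_j=P_{M_1}a_j=a_j$. Fix $j\ge j_0$. The coordinates of $v:=b_j-a_{j-1}$ are $z_\alpha(j)\pm h_\alpha(j)$. Applying $\varphi$ to them gives a functional $f$ with $f(v)=\|v\|^p$ and $\|f\|=\|v\|^{p-1}$. Moreover, $f(b_m)=\sum_{i\le m}K(j,i)=0$ for every $m$. Hence for each $y\in M_2$,
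\[
\|v\|^p=f(y-a_{j-1})\le\|v\|^{p-1}\|y-a_{j-1}\|.
\]
Thus $P_{M_2}a_{j-1}=b_j$, over either scalar field. \qed

\medskip
We next ask which matrices are close to kernels. A \emph{sign profile} is a profile with values in $\{0,\pm1\}$. For a finitely supported matrix $E$, let $\|E\|_\pi$ be the least value of $\sum t_i$ over all finite representations $E=\sum t_i\,u_i\otimes v_i$ with $t_i\ge0$ and sign profiles $u_i,v_i$. This is the projective tensor norm, and it dominates every entry of $E$.

\begin{lem}\label{pi}
\begin{enumerate}
\item[{\rm(1)}] $\|f\otimes g\|_\pi\le\|f\|_\infty\|g\|_\infty$ for all profiles $f,g$.
\item[{\rm(2)}] Restriction to a rectangle $A\times B$ does not increase $\|\cdot\|_\pi$. A matrix supported in $A\times B$ has an optimal representation supported there.
\item[{\rm(3)}] Let finitely many matrices $E_i$ be supported in $A_i\times B_i$, where the $A_i$ are pairwise disjoint and so are the $B_i$. Then $\|\sum E_i\|_\pi\le\max\|E_i\|_\pi$.
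\end{enumerate}
\end{lem}

\pf A cube is the convex hull of its vertices, which gives (1). For (2), restrict the sign profiles. For (3), suppose the maximum is $1$. Write $E_i$ as the expectation of $u_i\otimes v_i$ for random sign profiles supported in $A_i$ and $B_i$. Take symmetric signs $\e_i$, independent of these and of each other. Then $\sum E_i$ is the expectation of $(\sum\e_iu_i)\otimes(\sum\e_iv_i)$. \qed

\medskip
The next two lemmas are where $p\ne2$ is essential. The first approximates an arbitrary matrix located away from the diagonal. Put $\beta:=q/|p-2|>1$.

\begin{lem}\label{far} Let $A,B\subset\N$ be finite and disjoint, and let $Q\ge1$. Let $\tau_A,\tau_B$ be profiles with values in $[0,1]$ and increments at most $\rho$ in modulus. Assume that $\tau_A$ is $1$ on $A$ and $0$ on $B$, and that $\tau_B$ is $1$ on $B$ and $0$ on $A$. For each matrix $E$ supported in $A\times B$, there is a finite system whose kernel $K$ satisfies
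\[
\|K-E\|_\pi\le C(Q^{-1}+\rho Q^{\beta p})\|E\|_\pi,
\]
and for which
\[
\mathcal H\le CQ^{\beta p}\|E\|_\pi,\qquad
\mathcal Z\le\begin{cases}Q^{-1}\|E\|_\pi&\text{if }p>2,\\ Q\|E\|_\pi&\text{if }p<2.\end{cases}
\]
The atoms are supported in $\supp\tau_A\cup\supp\tau_B$. The kernel is supported in the union of $(A\cup B)^2$ and the two sets $\supp\tau\times\supp\nabla\tau$, $\tau\in\{\tau_A,\tau_B\}$.
\end{lem}

\pf By weighting and taking unions, we may assume $E=u\otimes v$ with nonzero sign profiles $u$ on $A$ and $v$ on $B$. Put $H:=Q+Q^\beta$ and $z:=u+Qv$. Let $h:=H\tau_A$ if $p>2$, and $h:=H\tau_B$ if $p<2$. Since $Y$ is odd in $z$, we have $Y(z,h)=y_1u+y_2v$ with positive numbers $y_1,y_2$. By the mean value theorem,
\begin{align*}
y_1&=\varphi(H+1)-\varphi(H-1)\ge2Q^p,& y_2&=2Q^{p-1}&&(p>2),\\
y_1&=2,& y_2&=\varphi(H+Q)-\varphi(H-Q)\le2/Q&&(p<2).
\end{align*}
In both cases $y_1\ge2$ and $y_2\le y_1/Q$. After weighting by $1/(y_1Q)$, the atom has kernel
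\[
u\otimes v+\frac1Q\,u\otimes u+\frac{y_2}{y_1}\,v\otimes\Big(\frac uQ+v\Big)+\frac{W(z,h)\otimes\nabla h}{y_1Q}.
\]
Here $|W(z,h)|\le CQ^{\beta(p-1)}$, $|\nabla h|\le2\rho Q^\beta$, and $W(z,h)$ vanishes wherever $h$ does. This proves the assertions about $K$. Finally, $\mathcal Z\le Q^{p-1}/y_1$ and $\mathcal H\le H^p$. \qed

\medskip
The second lemma also applies on the diagonal, but it produces only small perturbations of the matrix
\[
R_\sigma:=\varphi(\sigma)\otimes(\sigma-\tfrac12S\sigma).
\]

\begin{lem}\label{near} For each $\e>0$ there is $c=c(p,\e)\in(0,1]$ with the following property. Let $\sigma$ be a profile with values in $[0,1]$ that equals $1$ on $A\cup(B-1)$. Let $E$ be supported in $A\times B$, with $\|E\|_\pi\le c$. Then there is a finite system, with atoms supported in $\supp\sigma$ and $\mathcal Z,\mathcal H\le2^p$, whose kernel $K$ satisfies
\[
\|K-R_\sigma-E\|_\pi\le\e c.
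\]
\end{lem}

\pf In the variables $\xi:=z+h$ and $\zeta:=z-h$, the kernel of an atom is
\[
\varphi(\xi)\otimes(\xi-\tfrac12S\xi+\tfrac12S\zeta)+\varphi(\zeta)\otimes(\zeta-\tfrac12S\zeta+\tfrac12S\xi).
\]
Let $\eta>0$ be small, put $\theta:=\eta^{p/2}$, and let $f,g$ be sign profiles supported where $\sigma=1$. Take the two atoms given by $(\xi,\zeta)=(\sigma\pm\theta f,\pm\eta g)$, each with weight $1/2$. For these,
\[
\varphi(\xi)=\varphi(\sigma)\pm(p-1)\theta f+O(\theta^2),\qquad\varphi(\zeta)=\pm\eta^{p-1}g,
\]
where the remainder is uniform. The terms that are odd in the sign cancel, so the kernel is
\[
R_\sigma+\tfrac{p-1}2\,\eta^{p/2+1}f\otimes Sg+\tfrac12\,\eta^{3p/2-1}g\otimes Sf+F,\qquad\|F\|_\pi\le C\eta^p.
\]
Let $u,v$ be sign profiles on $A,B$. If $p>2$, then $p/2+1<p<3p/2-1$, and we take $f=u$, $g=S^{-1}v$, $c=\frac{p-1}2\eta^{p/2+1}$. If $p<2$, the inequalities are reversed, and we take $g=u$, $f=S^{-1}v$, $c=\frac12\eta^{3p/2-1}$. Once $\eta$ is small in terms of $p$ and $\e$, the kernel lies within $\e c$ of $R_\sigma+c\,u\otimes v$. Also $|z|,|h|\le2$. Since $E$ is a convex combination of matrices $c\,u\otimes v$, the lemma follows. \qed

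\section{Proof of Theorem \ref{main}}\label{S:proof}

We divide the proof into a series of claims. The first one gives statement (1). Write $y_n:=(P_{M_2}P_{M_1})^nx$ and $d_n:=\|y_n-P_{M_1}y_n\|$.

\claim{1}{$\|y_{n+1}-y_n\|^q\le C(d_n^q-d_{n+1}^q)$ for all $n\in\N$.}

The inequalities of Clarkson \cite{cl} for $p>2$, and of Ball, Carlen, and Lieb \cite{bcl} for $p<2$, give
\[
\Big\|\frac{u+v}2\Big\|^q+\frac1C\|u-v\|^q\le\frac{\|u\|^q+\|v\|^q}2.
\]
Take $u=y_n-P_{M_1}y_n$ and $v=y_{n+1}-P_{M_1}y_n$. Since $(y_n+y_{n+1})/2\in M_2$, we have $\|(u+v)/2\|\ge\|v\|\ge d_{n+1}$. This proves Claim 1. As $d_1\le4\|x\|$ and $r_1(x)\le6\|x\|$, summing over $n$ proves statement (1).

\medskip
\textbf{Proof of the second statement.} We begin with atoms that give $e_j$ the desired norm. Further atoms then make the diagonal of the kernel nearly vanish. These carry the vector $g_j$ through a succession of new coordinates with a summable loss of length, an idea that comes from Hundal's example \cite{hu} (see also \cite{km}). What remains of the kernel is removed by Lemmas \ref{far} and \ref{near}.

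Let $\lambda\ge0$ satisfy $V(\lambda)\le1$, and set $\lambda_j:=0$ for $j\le0$. Put $s:=\min\{p,2\}$. Fix $\kappa=\kappa(p)>0$ such that
\begin{equation}\label{kappa}
4\kappa\le s-1,\qquad(15+11\beta p)\kappa\le1,\qquad\text{and }\ 21\kappa\le1-p/2\ \text{ if }p<2.
\end{equation}
Set $\delta:=\kappa/q$. For $k\ge0$, define the \emph{block} $I_k:=[2^k,2^{k+1})\cap\N$ and the numbers
\[
N_k:=2^k,\qquad L_k:=N_k^\kappa,\qquad\nu_k:=\lceil N_k/L_k\rceil,\qquad w_k:=\frac1{N_kL_k}.
\]
Each of these changes by a bounded factor when $k$ changes by a bounded amount. We will use this without comment.

Fix functions $\omega,\sigma:\mathbb R\to[0,1]$, all of whose positive powers are smooth, such that
\[
\supp\omega\subset[\tfrac12,2],\quad\sum_{k\in\Z}\omega(2^{-k}t)^p=1\ \ (t>0),\quad
\supp\sigma\subset[\tfrac1{16},16],\quad\sigma=1\text{ on }[\tfrac18,8].
\]
For instance, obtain $\omega$ by normalizing the bump $\exp(-1/(1-\log_2^2t))$, and let $\sigma(t)^p:=\sum_{|i|\le3}\omega(2^{-i}t)^p$. For $k\ge1$, put $\omega_k(j):=\omega(j/N_k)$ and $\sigma_k(j):=\sigma(j/N_k)$.

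For a profile $f$, let $|f|_k:=\|f\|_\infty+\nu_k\|\nabla f\|_\infty$, so that $|fg|_k\le|f|_k|g|_k$. Let $A_k:=\nu_k^{-1}\sum_{i=0}^{\nu_k-1}S^i$ be the moving average of length $\nu_k$, and define
\[
u_k:=\lambda\omega_k,\qquad z_k:=A_k^2\nabla u_k\qquad(k\ge1).
\]
The profiles $u_k$, $A_k^2u_k$, and $z_k$ are supported in $(N_k/2,4N_k)$.

\claim{2}{We have $\sum_k\|z_k\|_q^q\le C$ and $|z_k|_k\le C\nu_k^{-1/q}$. For $j\ge2$,
\[
\Big|\Big(\sum_k\Big|\sum_{i\le j}z_k(i)\Big|^p\Big)^{1/p}-\lambda_j\Big|\le Cj^{\gamma-\delta}.
\]}

The profile $\nabla u_k$ vanishes outside $(N_k/2,2N_k]$, and $|\nabla u_k(j)|\le|\nabla\lambda(j)|+C\lambda_j/j$. Hardy's inequality
\begin{equation}\label{hardy}
\sum_n\Big(\frac1n\sum_{i\le n}|t_i|\Big)^q\le C\sum_n|t_n|^q
\end{equation}
therefore gives $\sum_k\|\nabla u_k\|_q^q\le C$. The operator $A_k$ is a contraction of $\ell_q$ and of $\ell_\infty$. It also satisfies $\|A_kf\|_\infty\le\nu_k^{-1/q}\|f\|_q$ and $\|\nabla A_kf\|_\infty\le2\|f\|_\infty/\nu_k$. The first two estimates follow.

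Next, $\sum_{i\le j}z_k(i)=A_k^2u_k(j)$, and H\"older's inequality gives
\[
\|A_k^2u_k-u_k\|_\infty\le(2\nu_k)^\gamma\|\nabla u_k\|_q\le CN_k^{\gamma-\delta}.
\]
At most three values of $k$ contribute for a given $j$, and $\sum_ku_k(j)^p=\lambda_j^p$ for $j\ge2$. This proves Claim 2.

\medskip
Let $H_0:=0$ if $p>2$, and $H_0:=1+\sup_k\|z_k\|_\infty\le C$ if $p<2$. The \emph{tracking atoms} are $(z_k,h_k)$, $k\ge1$, where $h_k:=H_0\sigma_k$. Put
\[
R:=\sum_{k\ge1}w_kR_{\sigma_k},
\]
and let $G'$ be the sum of $R$ and the kernels of the tracking atoms. The matrix $R$ is held in reserve for Lemma \ref{near}.

Call a matrix \emph{regular} if it is a sum over $k\ge1$ of at most four terms $f\otimes g$ for each $k$, where $f,g$ are supported in $(N_k/16,16N_k]$ and $|f|_k|g|_k\le C/\nu_k$.

\claim{3}{The matrix $G'$ is regular, and its diagonal $D(j):=G'(j,j)$ satisfies $|\sum_{j\le n}D(j)|\le C$ for all $n$.}

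On the support of $z_k$ we have $h_k=H_0$ and $\nabla h_k=0$. Thus $Y(z_k,h_k)=Y(z_k,H_0)$. If $p>2$, this is $2\varphi(z_k)$. If $p<2$, the function $Y(\cdot,H_0)$ vanishes at zero and has derivative bounded by $C$ on $[1-H_0,H_0-1]$. In either case Claim 2 gives
\[
|Y(z_k,h_k)|_k\le C\nu_k^{-\gamma},\qquad|Y(z_k,h_k)z_k|\le C|z_k|^q.
\]
If $p>2$, then $W(z_k,h_k)=0$. If $p<2$, then
\[
W(z_k,h_k)=2\varphi(h_k)+W(z_k,H_0)-W(0,H_0),
\]
so $|W(z_k,h_k)|_k\le C$ in the same way. Since $|\nabla h_k|_k\le C/N_k$ and $w_k\le1/N_k\le1/\nu_k$, the matrix $G'$ is regular.

For $0\le f\le C$, Taylor's formula gives
\begin{equation}\label{chain}
|p\,\varphi(f)\nabla f-\nabla(f^p)|\le C|\nabla f|^s.
\end{equation}
The diagonal of the $k$th tracking kernel is $Y(z_k,h_k)z_k+2\varphi(h_k)\nabla h_k$. Hence
\[
\Big|\sum_{j\le n}D(j)\Big|\le C\sum_k\big(\|z_k\|_q^q+h_k(n)^p+N_k^{1-s}+w_kN_k\big)\le C,
\]
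which proves Claim 3.

\medskip
Choose a constant $C_0$ so that $\Phi(n):=C_0-\sum_{j\le n}D(j)$ satisfies $1\le\Phi\le C$. The \emph{balancing atoms} are $(0,\chi_k)$, $k\ge1$, where
\[
\chi_k:=(p\Phi/2)^{1/p}\omega_k.
\]
Let $G$ be the sum of $G'$ and their kernels $2\varphi(\chi_k)\otimes\nabla\chi_k$.

\claim{4}{The matrix $G$ is regular, and $|G(j,j)|\le Cw_k/L_k$ for $j\in I_k$, $k\ge2$.}

Since $G'$ is regular, $|\nabla\Phi|\le C/\nu_k$ and $|\nabla^2\Phi|\le C/\nu_k^2$ on $I_k$. As $1\le\Phi\le C$, it follows that $|\varphi(\chi_k)|_k\le C$ and $|\nabla\chi_k|_k\le C/\nu_k$. So $G$ is regular. For $j\ge3$,
\[
\frac2p\sum_k\nabla(\chi_k^p)(j)=\nabla\Phi(j)=-D(j).
\]
By \eqref{chain}, we get $|G(j,j)|\le C\nu_k^{-s}$ on $I_k$. Finally, $\nu_k^{-s}\le w_k/L_k$ because $4\kappa\le s-1$. This proves Claim 4.

\medskip
Call a matrix \emph{banded} if it vanishes on $I_k\times I_l$ whenever $|k-l|>8$. Regular matrices are banded. Write $E[k]$ for the restriction of $E$ to the rows in $I_k$.

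Cut each $I_k$ into $2^{\lfloor4\kappa k\rfloor}$ intervals of equal length, called \emph{cells}. Their length is comparable to $N_k/L_k^4$. Two cells are \emph{neighbors} if they are equal or adjacent. Let $E^{\rm near}$ be the restriction of $E$ to the products of neighboring cells, and let $E^{\rm far}:=E-E^{\rm near}$. Applying Lemma \ref{pi}(3) to each of the three diagonals of cells gives
\begin{equation}\label{three}
\|E^{\rm near}[k]\|_\pi\le3\max\big\{\|E|_{T\times T'}\|_\pi\bigm|T\subset I_k,\ T'\text{ a neighbor of }T\big\}\le3\|E[k]\|_\pi.
\end{equation}

\claim{5}{$\|G[k]\|_\pi\le CL_k^2w_k$ and $\|G^{\rm near}[k]\|_\pi\le Cw_k/L_k$ for $k\ge2$.}

Only boundedly many terms $f\otimes g$ of $G$ meet the rows in $I_k$. Each has norm at most $C/\nu_k\le CL_k^2w_k$, which gives the first bound.

For the second, take neighbors $T\subset I_k$ and $T'$, and fix $j\in T$. On $T\times T'$, each term $f\otimes g$ differs from the constant matrix $f(j)g(j)$ by a matrix of norm at most
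\[
C\,\frac{|T|}{\nu_k}\,|f|_k|g|_k\le\frac{C|T|}{\nu_k^2}\le\frac{Cw_k}{L_k}.
\]
These constants add up to $G(j,j)$. Claim 4 and \eqref{three} now prove Claim 5.

\medskip
All the remaining atoms must contribute little to $e_j$. Call a system \emph{$t$-small} if
\[
\mathcal Z(j)\le t\,j^{-p/q-\kappa}\quad\text{and}\quad\mathcal H(j)\le t\quad\text{for all }j\in\N.
\]
The balancing atoms form a $C$-small system. Let $k_0\ge10$ be an integer to be fixed in Claim 8. Until then, the constants $C$ do not depend on it.

\claim{6}{Let $E$ be banded, with $\|E[k]\|_\pi\le tL_k^2w_k$ for $k\ge k_0$. There is a $Ct$-small system with banded kernel $K$ such that $\|(K-E^{\rm far})[k]\|_\pi\le Ctw_k/L_k$ for $k\ge k_0$.}

Fix $k\ge k_0$. There are at most $CL_k^8$ pairs of cells $T\subset I_k$, $T'\subset I_l$ with $|l-k|\le8$ that are not neighbors. For each of them, apply Lemma \ref{far} to $E|_{T\times T'}$ with $Q=L_k^{11}$. As cutoffs, use the profiles that equal $1$ on the cell in question and fall linearly to zero across the two adjacent cells. Then $\rho\le CL_k^4/N_k$, and $\rho Q^{\beta p}\le C/Q$ by \eqref{kappa}.

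The errors for this $k$ have total norm at most
\[
CL_k^8\cdot L_k^{-11}\cdot tL_k^2w_k=Ctw_k/L_k.
\]
If $p>2$, the same number bounds the total contribution to $\mathcal Z$. If $p<2$, that contribution is at most $CtL_k^{20}/N_k\le CtN_k^{-p/2}/L_k$, by \eqref{kappa}. The contribution to $\mathcal H$ is at most $CtL_k^{9+11\beta p}/N_k\le Ct$.

The kernels are banded, and the atoms are supported in blocks $I_l$ with $|l-k|\le9$. Taking the union over $k\ge k_0$ proves Claim 6.

\medskip
For banded $E$, put $\|E\|_*:=\sup_{k\ge k_0}\|E[k]\|_\pi/w_k$.

\claim{7}{There is $c_0=c_0(p)>0$ such that the following holds if $k_0$ is large enough in terms of $p$. For each banded $E$ with $\|E\|_*\le c_0$, there is a $C$-small system with banded kernel $K$ such that $\|K-R-E\|_*\le c_0/2$.}

Let $c=c(p,\e)$ be as in Lemma \ref{near}, and put $c_0:=c/3$. For $k\ge k_0$, the matrix $E^{\rm near}[k]/w_k$ is supported in $I_k\times[N_k/2,4N_k)$. By \eqref{three}, its norm is at most $c$. Apply Lemma \ref{near} to it with the profile $\sigma_k$, and weight the resulting system by $w_k$. For $1\le k<k_0$, do the same with the zero matrix.

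The union of these systems is $C$-small, since $p/q\le1$. Its kernel $K'$ is banded. Each block meets only boundedly many of the supports of the $\sigma_k$, so
\[
\|K'-R-E^{\rm near}\|_*\le C\e c_0,
\]
with $C$ independent of $\e$. Fix $\e$ so that the right side is at most $c_0/4$. Claim 6 with $t=c_0$ gives a second system, whose kernel $K''$ satisfies $\|K''-E^{\rm far}\|_*\le Cc_0/L_{k_0}$. This is at most $c_0/4$ for large $k_0$. The union of the two systems proves Claim 7.

\medskip
To make the intersection trivial, we add the \emph{marker atoms}
\[
(0,\,2^{-m}\mathbf 1_{\{m\}})\quad(m\ge1),\qquad(N_k^{-1}\mathbf 1_{I_k},\,0)\quad(k\ge1).
\]
They form a $C$-small system. Its kernel is banded, and its restriction to the rows in $I_k$ has norm at most $CN_k^{-p}\le Cw_k/L_k$.

\claim{8}{There are $k_0=k_0(p)$ and a $C$-small system, containing the marker atoms, whose union with the tracking atoms has kernel zero in all rows $j\ge2^{k_0}$.}

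We make successive corrections, as in the proof of the open mapping theorem. By Claim 5, we may apply Claim 6 to $-G$ with $t=C$. Join the resulting system to the tracking, balancing, and marker atoms, and let $K_0$ be the kernel of the union.

Put $E_0:=-(K_0+R)$. Then $-E_0$ is the sum of $G^{\rm near}$, the kernel of the markers, and the error from Claim 6. Hence $\|E_0\|_*\le C/L_{k_0}$. Fix $k_0$ so large that this is at most $c_0/2$ and Claim 7 applies.

Suppose $i\ge1$ and $E_{i-1}$ is banded, with $\|E_{i-1}\|_*\le2^{-i}c_0$. Apply Claim 7 to $2^iE_{i-1}$ and weight the result by $2^{-i}$. This gives a $C2^{-i}$-small system with kernel
\[
K_i=2^{-i}R+E_{i-1}-E_i,\qquad E_i\text{ banded},\quad\|E_i\|_*\le2^{-i-1}c_0.
\]
The union of these systems over $i\ge1$ is $C$-small. Moreover,
\[
K_0+K_1+\dots+K_n=-2^{-n}R-E_n,
\]
which tends to zero entrywise in the rows $j\ge2^{k_0}$. This proves Claim 8.

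\medskip
Let $M_1,M_2$ be defined by \eqref{spaces} from the whole union in Claim 8.

\claim{9}{$M_1\cap M_2=\{0\}$.}

Let $y=(u,u)$ be the limit, as $i\to\infty$, of finite sums $y^{(i)}=\sum_mc_m^{(i)}b_m$. At the $m$th marker of the first kind, the two coordinates of $y^{(i)}$ differ by $2^{1-m}c^{(i)}_m$. Hence $c^{(i)}_m\to0$ for each $m$.

For any atom $\alpha$, the number $e_m(\alpha)$ has a constant value $e_\infty(\alpha)$ for all large $m$. Averaging the two coordinates at $\alpha$, we therefore obtain
\[
u(\alpha)=\lim_i\sum_mc_m^{(i)}e_m(\alpha)=\lim_i\Big(e_\infty(\alpha)\sum_mc_m^{(i)}\Big).
\]
Every marker of the second kind has $e_\infty(\alpha)=1$. Thus $\sum_mc^{(i)}_m$ has a limit $t$, and $u=te_\infty$. There are infinitely many such markers and $u\in\ell_p(\Gamma)$, so $t=0$. This proves Claim 9.

\claim{10}{Let $j_0:=2^{k_0}$ and $x:=2^{-1/p}a_{j_0}$. Then $\|x\|\le C$ and $|r_n(x)-\lambda_n|\le Cn^{\gamma-\delta}$ for all $n$.}

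By the triangle inequality, the part of $e_j$ that belongs to the $C$-small system has norm at most
\[
C\sum_{i\le j}i^{-1/q-\kappa/p}\le Cj^{\gamma-\delta}.
\]
Together with Claim 2, this gives $\big|\|e_j\|-\lambda_j\big|\le Cj^{\gamma-\delta}$ for $j\ge2$. In particular, $\|x\|=\|e_{j_0}\|\le C$.

By Lemma \ref{orbit} and Claim 9, $r_n(x)=2^{-1/p}\|b_{j_0+n}\|$. This differs from $\|e_{j_0+n}\|$ by at most $\|g_{j_0+n}\|\le C$. Since $|\lambda_{j_0+n}-\lambda_n|\le j_0$, Claim 10 follows, and with it Theorem \ref{main}. \qed

\section{Two consequences and a limitation}\label{S:last}

We will use two simple observations. First, if an error vanishes, so do all later ones. By homogeneity, a positive lower bound that holds for all large $n$ can therefore be made to hold for all $n$ by rescaling $x$. Second, since $\Lambda_n$ is nondecreasing, grouping the terms into blocks shows that \eqref{series} is equivalent to
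\begin{equation}\label{dyadic}
\sum_k\big(2^{-k\gamma}\Lambda_{2^k}\big)^q<\infty.
\end{equation}

\textbf{Proof of Corollary \ref{minor}.} If $r_n:=r_n(x)\ge\lambda_n$ for all $n$, then
\[
\Lambda_n\le r_1+\sum_{i<n}|r_{i+1}-r_i|.
\]
So \eqref{series} follows from Theorem \ref{main}(1) and \eqref{hardy}.

Conversely, assume \eqref{series}. Let $\mu$ interpolate linearly between the values $\mu_{2^k}:=\Lambda_{2^{k+1}}$, $k\ge0$. Then $\mu_n\ge\lambda_n$. The increments of $\mu$ between $2^k$ and $2^{k+1}$ lie in $[0,2^{-k}\Lambda_{2^{k+2}}]$, so $V(\mu)<\infty$ by \eqref{dyadic}. The sequence $\mu_n+n^{\gamma-\delta/2}$ also has finite $V$. By Theorem \ref{main}(2) and homogeneity, there are a pair with trivial intersection and a point $x$ such that
\[
r_n(x)=\mu_n+n^{\gamma-\delta/2}+O(n^{\gamma-\delta}).
\]
This is at least $\lambda_n$ for large $n$, and it remains to rescale $x$. \qed

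\medskip
\textbf{Proof of Corollary \ref{onepair}.} The upper bound follows from Theorem \ref{main}(1) and H\"older's inequality.

For each $k$, apply Theorem \ref{main}(2) to the sequence $2^{-k/q}\min\{n,2^k\}$, which has $V=1$. We obtain a pair and a point $x^{(k)}$ with $\|x^{(k)}\|\le C$. For all $k$ beyond some $k_1(p)$, we have $r_n(x^{(k)})\ge2^{k\gamma-1}$ for $n\in I_k$.

Form the $\ell_p$-direct sum of these spaces and of these pairs. The intersection is again trivial, and the nearest point maps act on each summand separately. The points $x^{(k)}$ give the lower bound $cn^\gamma$ for large $n$. By the first observation, it holds for all $n$ after decreasing $c$.

Now let $p>2$, so that $q=p$. By \eqref{dyadic}, the vector with components $2^{1-k\gamma}\Lambda_{2^{k+1}}x^{(k)}$ belongs to the direct sum. Its $n$th error is at least $\Lambda_{2^{k+1}}\ge\lambda_n$ for $n\in I_k$, $k>k_1$. Rescaling gives $x_\lambda$. \qed

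\medskip
Finally, the remainder in Theorem \ref{main} cannot be made smaller than every positive power of $n$.

\begin{prop} If the second statement of Theorem \ref{main} holds with some $C$ and some $\delta>0$, then $\gamma-\delta>\min\{\frac12,1-\frac1p\}$. Equivalently, $\delta<|\frac12-\frac1p|$.
\end{prop}

\pf Let $s=\min\{p,2\}$ and $s':=s/(s-1)$. We use the notation of Claim 1 with $M=\{0\}$, so that $r_n=\|y_n\|$. By \cite{cl,bcl},
\[
\|u+v\|^s+\|u-v\|^s\le2\|u\|^s+C\|v\|^s.
\]
Take $u=y_n-P_{M_1}y_n$ and $v=ty_n$ with $t\ge0$. Then $\|u+v\|\ge(1+t)d_n$ and $\|u-v\|\ge d_{n+1}$. Hence $d_{n+1}^s\le(1-t)d_n^s+Ct^sr_n^s$. If $r_n>0$, choosing $t^{s-1}=(d_n/r_n)^s/(2C)$ yields
\begin{equation}\label{drop}
d_n^s\,(d_n/r_n)^{s'}\le C(d_n^s-d_{n+1}^s).
\end{equation}

Given $N<m$, let $\lambda$ vanish up to $N$, rise linearly to $(m-N)^\gamma$ at $m$, and stay constant afterwards. Then $V(\lambda)=1$. Take the pair and point provided by statement (2). Claim 1 and H\"older's inequality give
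\[
(m-N)^\gamma-Cm^{\gamma-\delta}\le r_m\le CN^{\gamma-\delta}+Cd_N(m-N)^\gamma.
\]
For $m$ large, this forces $d_N\ge1/C$. The $d_n$ are nonincreasing and $d_1\le C$, so summing \eqref{drop} gives $\sum_{n<N}r_n^{-s'}\le C$. But $r_n\le Cn^{\gamma-\delta}$ for $n\le N$, and $N$ is arbitrary. Therefore $(\gamma-\delta)s'>1$. \qed

\end{document}
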